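\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage[citecolor=blue,linkcolor=red,colorlinks=true]{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Sn}{\mathfrak{S}_n}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ind}{\mathbb{I}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{Rem}{Remark}

\title{Directed multiplex block models with many layers:\\ generic identifiability almost up to the parameter count}
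\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multiplex stochastic block model gives each ordered pair of its $Q$ blocks a distribution on the $2^K$ combinations of $K$ directed relations. It is known to be generically identifiable from $2Q$ nodes, whatever $K$. We determine asymptotically how many blocks can be identified from $n\ge3$ nodes and $K$ layers, when $Q$ is known. Counting parameters bounds this number by
\[
\bar Q\sim\Big(\frac{2^{Kn(n-1)}}{(2^K-1)\,n!}\Big)^{1/2}.
\]
We prove that, as $n+K\to\infty$, a generic parameter is locally identifiable for every $Q\le(1-o(1))\bar Q$. It is globally identifiable, up to label switching, from the same nodes if $2^K/n^2\to\infty$, and from one more node in all cases. In particular, three nodes generically identify $(1+o(1))\,2^{5K/2}/\sqrt6$ blocks and no more. For each fixed $n\ge 3$, and all $Q$ outside a set of density zero, the least number of layers that gives generic identifiability is exactly the one predicted by counting.
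\end{abstract}

\section{Introduction}

The same actors are often tied in several ways: they exchange advice, share resources and belong to connected organizations. Such data form a multiplex network, with one layer per relation. To cluster the actors without assuming that the layers are independent, \citet{barbillon} introduced a stochastic block model (SBM) in which each ordered pair of blocks has an unrestricted joint distribution on the $K$ layers. They point out that the number of parameters grows exponentially with $K$, and regard this as an obstacle to using many layers. However, the set of configurations that a few actors can display also grows exponentially. The balance between these two effects decides which models can be learned from many small groups, such as teams or households, or from the census of small subnetworks of one large network.

\citet{allman} asked for the least number of nodes whose distribution determines an SBM. For undirected binary graphs with $Q$ blocks, they proved generic identifiability from a number of nodes of order $Q^4$. For edges with $\kappa$ states, they proved that nine nodes suffice when the edge distributions are linearly independent. This requires $\kappa\ge Q(Q+1)/2$, a condition they expected to be far from optimal. \citet{celisse} showed that $2Q$ nodes suffice for directed binary graphs whose blocks have distinct expected degrees. \citet{barbillon} applied that argument to each type of tie in turn, so their bound is also $2Q$ and gains nothing from additional layers. \citet{jochmans} obtained identification from networks of fixed size under a rank condition. In the theory of graph limits, \citet{lovaszsos} and \citet{grzesik} gave bounds that hold for all undirected parameters, the latter with $4Q^2-Q$ nodes.

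In this paper we find the trade-off between nodes, layers and blocks in the model of \citet{barbillon}. An obvious necessary condition is that there be fewer parameters than multiplex networks on $n$ unlabelled nodes. We show that for $n\ge3$ this condition is asymptotically sufficient for generic local identifiability: the parameters may take up a fraction $1-o(1)$ of the available dimensions. The result is uniform, from three nodes with many layers to one layer with many nodes. Global identifiability holds up to the same threshold when $2^K$ is large compared with $n^2$, and costs at most one more node otherwise. Thus each layer multiplies the number of blocks that $n$ given nodes can identify by a factor tending to $2^{(n^2-n-1)/2}$.

Results of this kind are classical for decompositions of polynomials and tensors \citep{alexander,abo}. Their proofs treat the components of a mixture as independent generic points. In an SBM the $Q^n$ components share their parameters, so those proofs do not apply directly. We use a vanishing fraction of the blocks as \emph{anchors}, which steer the parameters of each pair of remaining blocks towards their own set of configurations. The main work is to make these sets fill almost the whole space, although nodes carry no labels. A separate argument with derivations leads from local to global identifiability. We borrow a stationarity argument from \citet{blomenhofer}, the canonical labelling of \citet{babai}, and the calculus of rooted densities used by \citet{lovaszsos}.

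Section \ref{sec:model} presents the model and the main theorem. Its consequences for small groups of actors are drawn in Section \ref{sec:cons}, and its limits are discussed in Section \ref{sec:disc}. The passage from local to global identifiability is proved in Appendix \ref{app:global}. Local identifiability is proved in Appendix \ref{app:fixed} for a fixed number of nodes and in Appendix \ref{app:large} for many nodes.

\section{Identifiability of the multiplex stochastic block model}\label{sec:model}

\subsection{The model and the counting bound}

Write $[n]=\{1,\dots,n\}$. The labels $Z_1,\dots,Z_n\in[Q]$ are independent. Given the labels, the ties $X^{1:K}_{ij}\in\{0,1\}^K$ are independent over the $E=n(n-1)$ arcs $(i,j)$, $i\neq j$, and
\begin{equation}\label{eq:model}
\P(Z_i=q)=\alpha_q,\qquad \P(X^{1:K}_{ij}=w\mid Z_i=q,Z_j=l)=\pi^{(w)}_{ql}.
\end{equation}
The layers enter only through the number $M=2^K$ of types of tie, and it will be useful to allow any integer $M\ge2$. The parameter $\theta=(\alpha,\pi)$ has $(M-1)Q^2+Q-1$ free coordinates.

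A property is \emph{generic} if it holds outside a proper algebraic subset of the parameter space, and hence almost everywhere. The model is \emph{generically locally identifiable} on $n$ nodes if the map from $\theta$ to the law of the network has an injective differential at a generic $\theta$. Equivalently, the Fisher information is generically non-singular. It is \emph{generically identifiable} if, for generic $\theta$, every parameter with $Q$ blocks and the same law is a relabelling of $\theta$.

Let $N(n,M)$ be the number of networks on $n$ nodes with $M$ types of tie, counted up to permutation of the nodes. Let $\bar Q(n,K)$ be the largest integer $Q$ such that $(2^K-1)Q^2+Q\le N(n,2^K)$.

\begin{proposition}\label{prop:count}
If $Q>\bar Q(n,K)$, a generic parameter lies on a curve of parameters with the same law on $n$ nodes. As $n+K\to\infty$ with $n\ge3$,
\[
N(n,M)\sim\frac{M^E}{n!},\qquad \bar Q(n,K)\sim\Big(\frac{M^E}{(M-1)\,n!}\Big)^{1/2}.
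\]
\end{proposition}

\begin{proof}
The law is invariant under permutation of the nodes, so it lies in an affine space of dimension $N-1$. The first claim follows from the constant rank theorem.

At most $n^j$ permutations move exactly $j$ nodes. Each moves at least $j(n-1)$ arcs, so it has at most $E-j(n-1)/2$ cycles on arcs. Burnside's formula gives
\[
1\le n!\,N/M^E\le1+\sum_{j=2}^n\big(nM^{-(n-1)/2}\big)^j,
\]
and the right-hand side tends to $1$.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $n\ge3$, $K\ge1$, $n+K\ge C$ and $Q\le(1-\varepsilon)\bar Q(n,K)$. Then model \eqref{eq:model} is
\begin{enumerate}
\item[(i)] generically locally identifiable on $n$ nodes;
\item[(ii)] generically identifiable on $n$ nodes, provided that $2^K\ge Cn^2$;
\item[(iii)] generically identifiable on $n+1$ nodes, with no further condition on $K$.
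\end{enumerate}
\end{theorem}

It follows from two results that hold for any number $M\ge2$ of types of tie.

\begin{theorem}\label{thm:local}
For every $\varepsilon\in(0,1)$ there is a constant $C$ such that the model is generically locally identifiable on $n$ nodes whenever $n\ge3$, $n+M\ge C$ and
\begin{equation}\label{eq:cond}
(M-1)Q^2\le(1-\varepsilon)\,M^E/n!\,.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:global}
Let $n\ge3$. Suppose that the model with $Q$ blocks and $M$ types of tie is generically locally identifiable on $n$ nodes. Then it is generically identifiable on $n+1$ nodes. Moreover, the model with $Q$ blocks and $M+1$ types of tie is generically identifiable on $n$ nodes.
\end{theorem}

Theorem \ref{thm:global} is not asymptotic. It plays the part that the result of \citet{casarotti} plays for secant varieties, with a different proof.

\begin{proof}[Proof of Theorem \ref{thm:main}]
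We have $(M-1)Q^2\le(1-\varepsilon)^2N$, so \eqref{eq:cond} holds for large $C$ by Proposition \ref{prop:count}. This gives (i) and (iii). If $M\ge Cn^2$, then $(1-1/M)^E\ge1-1/C$. For large $C$, condition \eqref{eq:cond} then holds with $M-1$ and $\varepsilon/2$ in place of $M$ and $\varepsilon$. The second part of Theorem \ref{thm:global} gives (ii).
\end{proof}

\begin{Rem}
The condition $n\ge3$ is necessary. On two nodes the law consists of the numbers $B(\pi^{(v)},\pi^{(w)})$, where $B(X,Y)=\sum_{q,l}\alpha_q\alpha_lX_{ql}Y_{lq}$. It is unchanged by the isometries of $B$ that fix the all-ones matrix. For $Q\ge2$, their orbit through a generic parameter has positive dimension, however large $K$ is.
\end{Rem}

\begin{Rem}
Genericity cannot be replaced by the distinct-degree assumption of \citet{barbillon}. Take $\pi_{ql}=p_q\mu+(1-p_q)\nu$, with distinct $p_q$ and with $\mu(w)\ne\nu(w)$ for all $w$. That assumption holds, but the law depends only on $n-1$ moments of $\sum_q\alpha_q\delta_{p_q}$. This measure has $2Q-1$ free parameters, so $2Q$ nodes are needed.
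\end{Rem}

\section{Consequences for small groups of actors}\label{sec:cons}

The law on $n$ nodes can be estimated from independent groups of $n$ actors. It can also be estimated from the frequencies of the $n$-node subnetworks of one growing network, since disjoint sets of nodes carry independent subnetworks. The parameter space is compact, so fitting this law by minimum distance is consistent, up to relabelling, at every identifiable parameter. Theorem \ref{thm:main} therefore describes what such data can reveal.

\subsection{A given number of actors}

\begin{corollary}\label{cor:layers}
Fix $n\ge3$. As $K\to\infty$, the largest $Q$ for which the model is generically identifiable on $n$ nodes is
\[
(1+o(1))\,2^{K(n^2-n-1)/2}\big/\sqrt{n!}\,.
\]
For all $Q$ outside a set of natural density zero, the least $K$ for which the model is generically identifiable on $n$ nodes equals $\min\{K:Q\le\bar Q(n,K)\}$.
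\end{corollary}

\begin{proof}
The first claim combines Proposition \ref{prop:count} with Theorem \ref{thm:main}(ii). An exception to the second claim lies in an interval $\big((1-\varepsilon_K)\bar Q(n,K),\bar Q(n,K)\big]$, where $\varepsilon_K\to0$. Since $\bar Q(n,K)$ grows geometrically, the union of these intervals has density zero.
\end{proof}

For $n=3$, the multiplex triad census generically determines a model with $Q$ blocks as soon as $K\ge\frac25\log_2Q+\frac15\log_26+o(1)$, and this is sharp.

\subsection{A given number of layers}

\begin{corollary}\label{cor:nodes}
Fix $K\ge1$ and let $n_0=\min\{n:Q\le\bar Q(n,K)\}$, so that $n_0\sim(2\log_2Q/K)^{1/2}$. For all $Q$ outside a set of natural density zero, the least number of nodes is exactly $n_0$ for generic local identifiability, and is $n_0$ or $n_0+1$ for generic identifiability.
\end{corollary}

\begin{proof}
Argue as for Corollary \ref{cor:layers}, using parts (i) and (iii) of Theorem \ref{thm:main}.
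\end{proof}

\section{Discussion}\label{sec:disc}

For generic identifiability, the exponential number of parameters of the multiplex SBM is no obstacle. From three nodes on, additional layers bring more information than unknowns, and the model can use almost all of it.

The results have limits. The constant $C$ is not computed, so no small case is certified. For instance $\bar Q(3,2)=15$, and we do not claim that triads with two layers identify fifteen blocks. We do not know whether the factor $1-\varepsilon$ can be dropped, or whether the extra node is ever needed when $2^K=O(n^2)$. The number of blocks is assumed known, and undirected networks are not treated. Finally, the proofs use complex parameters and give no useful lower bound on the Fisher information. The sample size needed near the threshold is a separate question.

\newpage
\appendix

\section{From local to global identifiability}\label{app:global}

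\subsection{Densities}

Types of tie are now called \emph{colours} and are numbered $0,\dots,M-1$. A \emph{complex parameter} on a finite set of blocks consists of arbitrary complex \emph{weights} $\alpha_x$ and \emph{entries} $W^w_{xy}$, $1\le w<M$. We put $\pi^{(w)}=W^w$ for $w\ge1$, $\pi^{(0)}=1-\sum_{w\ge1}W^w$ and $W^0=1$. In our constructions, entries that are not mentioned are zero.

A \emph{pattern} $F$ on $[m]$ gives a colour to each arc. Arcs of colour $0$ are called \emph{blank}. The \emph{density} of $F$ is
\[
t_F=\sum_{z_1,\dots,z_m}\ \prod_i\alpha_{z_i}\prod_{i\ne j}W^{F(i,j)}_{z_iz_j}.
\]
Let $\cT_n$ be the linear span of the densities with $m\le n$. An arc may carry any affine function of $\pi_{z_iz_j}$ without leaving $\cT_n$. For a statistical parameter, $t_F$ is the probability that the network agrees with $F$ on its non-blank arcs. By inclusion--exclusion, these densities and the law on $n$ nodes are linear functions of each other.

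Fix a complex parameter, called the \emph{base point}. A \emph{null vector} is a tangent vector along which every element of $\cT_n$ has zero derivative. A dot denotes the derivative along a tangent vector. A coordinate is \emph{frozen} if its derivative vanishes along every null vector.

We say that $(n,M,Q)$ has \emph{full rank} if some base point with $Q$ blocks has no non-zero null vector. Such base points form a Zariski open set. This set is stable under rescaling of $\alpha$, because each $t_F$ is homogeneous in $\alpha$. If it is not empty, it therefore contains a generic statistical parameter. Since $\sum_x\alpha_x\in\cT_n$, full rank is equivalent to generic local identifiability. It is preserved when $n$ increases.

Write $f\equiv f'$ if $f-f'$ vanishes to second order at the base point. A product with two factors that vanish at the base point is $\equiv0$. We shall often use the following test:
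\begin{equation}\label{eq:test}
\text{if } f,f'\in\cT_n,\ f'\equiv W^w_{xy}f \text{ and } f\ne0 \text{ at the base point, then } W^w_{xy}\text{ is frozen.}
\end{equation}

Let $\FF$ be the field of rational functions of the weights and entries, and let $\LL_n$ be the subfield generated by $\cT_n$. By the Jacobian criterion, full rank means that $\FF$ is algebraic over $\LL_n$. Put
\[
d_q=\sum_lW^1_{ql}\alpha_l,\qquad u_a=\sum_q\alpha_qd_q^a,\qquad U^w_{ab}=\sum_{q,l}\alpha_q\alpha_l\,d_q^a\,W^w_{ql}\,d_l^b .
\]
The next lemma rests on the Vandermonde argument of \citet{celisse}.

\begin{lemma}\label{lem:stars}
Full rank holds for $n\ge2Q$. For any $n$, if all the $u_a$ and $U^w_{ab}$ belong to $\LL_n$, then the model is generically identifiable on $n$ nodes.
\end{lemma}

\begin{proof}
Consider the $u_a$ with $a<2Q$ and the $U^w_{ab}$ with $a,b<Q$. They belong to $\cT_{2Q}$. Suppose that they agree at $\theta$ and $\theta'$, where $\theta$ has non-zero weights and distinct $d_q$. The measure $\sum\alpha_q\delta_{d_q}-\sum\alpha_q'\delta_{d_q'}$ has at most $2Q$ atoms and $2Q$ vanishing moments, so it is zero. After relabelling, $\alpha'=\alpha$ and $d'=d$. The matrix $(\alpha_qd_q^a)_{a,q}$ is invertible, so the $U^w_{ab}$ determine $W^w$. Generic fibres are thus finite for $n\ge2Q$, which gives full rank.

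Now let $u$ be one of these finitely many polynomials, and suppose $u\in\LL_n$. Then $uD=D'$, where $D\neq0$ and $D'$ are polynomials in elements of $\cT_n$. Taking homogeneous components in $\alpha$, we may assume that $D$ is homogeneous. Hence $D(\theta)\ne0$ for a generic statistical parameter $\theta$. Every $\theta'$ with the same law then has $u(\theta')=u(\theta)$, and the first paragraph applies.
\end{proof}

\subsection{One more node}

We prove the first part of Theorem \ref{thm:global}. Let $\partial$ be a derivation of $\FF$ with $\partial\cT_n\subset\cT_{n+1}$. Then $\partial$ preserves $\LL_{n+1}$. Indeed, any $f\in\LL_{n+1}$ has a minimal polynomial $P=\sum_i c_iX^i$ over $\LL_n$, and
\[
\partial f=-\sum_i(\partial c_i)f^i\big/P'(f)\in\LL_{n+1}.
\]
Define derivations that vanish on all coordinates except those of $W^1$ by
\[
\partial W^1_{ql}=d_qW^1_{ql},\qquad \partial_{w,b}W^1_{ql}=W^w_{ql}d_l^b\quad(b=0,1).
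\]
Each acts on a pattern by recolouring an arc or adding at most one leaf. So each preserves $\LL_{n+1}$. Since $\partial d_q=d_q^2$, we have
\[
\partial u_a=a\,u_{a+1},\qquad \partial_{w,b}u_{a+1}=(a+1)U^w_{ab},\qquad \partial U^w_{ab}=(a+\ind_{w=1})U^w_{a+1,b}+b\,U^w_{a,b+1}.
\]
Start from $u_0,u_1\in\LL_{n+1}$. The first identity puts every $u_a$ in $\LL_{n+1}$, and the second does so for $U^w_{a0}$ and $U^w_{a1}$. The third gives every $U^w_{ab}$, by induction on $b$. Lemma \ref{lem:stars} concludes. \qed

\subsection{One more type of tie}

We prove the second part of Theorem \ref{thm:global}. There are now $M\ge2$ matrices $W^1,\dots,W^M$. By assumption, for each $v$, the coordinates other than $W^v$ are algebraic over the field generated by the densities that avoid colour $v$. In particular $\FF$ is algebraic over $\LL_n$.

Let $\sigma$ be an $\LL_n$-embedding of $\FF$ into its algebraic closure $\bar\FF$, and write $\alpha'=\sigma\alpha$ and $W'^w=\sigma W^w$. We show that $\sigma$ is a relabelling of the blocks. Then $u_a$ and $U^w_{ab}$ are fixed by every $\sigma$, so they lie in $\LL_n$, and Lemma \ref{lem:stars} applies.

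\paragraph{The embedding is linear in the entries.} Derivations extend uniquely to $\bar\FF$. The elements $\alpha'$ and $W'^w$, $w\ne v$, are algebraic over densities that avoid colour $v$. So they are annihilated by $\partial/\partial W^v$.

For $v\neq w$, the derivation $\sum_{q,l}W^v_{ql}\,\partial/\partial W^w_{ql}$ preserves $\LL_n$. By uniqueness of extensions, it commutes with $\sigma$. Applying it to $W^w$ gives
\[
W'^v=T_wW^v,\qquad\text{where } T_w=\partial W'^w/\partial W^w .
\]
Differentiating in $W^v$ gives $T_v=T_w$. The common operator $T$ is then annihilated by every $\partial/\partial W^v$. Hence $T$ and $\alpha'$ are defined over the algebraic closure $k$ of $\CC(\alpha)$. Moreover $t_F(\alpha',TW^1,\dots,TW^M)=t_F(\alpha,W^1,\dots,W^M)$ for all matrices over $k$ and all patterns on at most three vertices.

\paragraph{The linear map is a relabelling.} The pattern with two opposite arcs shows that $T$ is an isometry from the non-degenerate form $B(X,X)=\sum\alpha_q\alpha_lX_{ql}X_{lq}$ to its primed version. Add a pendant arc of another colour, with matrix $Y$. The density becomes $B(X,\Delta_YX)$, where the self-adjoint operator $\Delta_Y$ multiplies entry $(q,l)$ by $\{(Y\alpha)_q+(Y\alpha)_l\}/2$. Therefore $T\Delta_Y=\Delta'_{TY}T$.

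For generic $Y$, the eigenspaces of $\Delta_Y$ consist of the matrices supported on a set $\{(q,l),(l,q)\}$, and its simple eigenvalues are the coordinates of $Y\alpha$. Every simple eigenvalue of $\Delta'_{TY}$ is a coordinate of $(TY)\alpha'$. Thus $(TY)\alpha'$ is a permutation of $Y\alpha$. Both are linear in $Y$, so one permutation works for all $Y$. After relabelling, $(TY)\alpha'=Y\alpha$.

The pattern with one arc now gives $\alpha'=\alpha$. Also $T$ commutes with every $\Delta_Y$, so it preserves the eigenspaces above. The map $Y\mapsto Y\alpha$ is injective on each of them, and $(TY-Y)\alpha=0$. Hence $T$ is the identity. \qed

\section{Local identifiability with a fixed number of nodes}\label{app:fixed}

Theorem \ref{thm:local} is the conjunction of Propositions \ref{prop:fixed} and \ref{prop:large}.

\begin{proposition}\label{prop:fixed}
Fix $n\ge3$ and $\varepsilon\in(0,1)$. For all large $M$, full rank holds for every $Q$ that satisfies \eqref{eq:cond}.
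\end{proposition}

\subsection{Generic translates of a subspace}

The first lemma is a form of the stationarity argument of \citet{blomenhofer}, which goes back to \citet{adlandsvik}.

\begin{lemma}\label{lem:stat}
Let a connected algebraic group $G$ act linearly on $V$. Let $U\subset V$ be a subspace and let $k_0\ge1$. There are an integer $k\in[k_0,k_0+\dim U]$ and a $G$-stable subspace $Z$ such that, for generic $\gamma_1,\dots,\gamma_{k+1}\in G$ and every $i\le k+1$,
\[
\gamma_iU\cap\Sigma_i\ \subset\ Z\ \subset\ \Sigma_i,\qquad\text{where }\Sigma_i=\sum_{j\ne i}\gamma_jU .
\]
In particular, if $Z=0$, the sum of $k_0$ generic translates of $U$ is direct.
\end{lemma}

\begin{proof}
The generic dimension $a_k$ of $U\cap(\gamma_1U+\dots+\gamma_kU)$ is non-decreasing in $k$ and at most $\dim U$. So $a_k=a_{k+1}$ for some $k$ in the stated range. For this $k$, adding one generic translate and removing another leaves the intersection unchanged. Replacing the translates one at a time shows that the intersection is a fixed subspace $Y$, independent of the generic $\gamma_1,\dots,\gamma_k$.

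Thus $Y$ lies in a generic sum of $k$ translates, and by translation so does each $\gamma Y$. The span $Z$ of the $\gamma Y$ is spanned by finitely many of them, so it also lies in a generic sum. Finally $\gamma_iU\cap\Sigma_i=\gamma_iY\subset Z$.
\end{proof}

Let $V=(\CC^L)^{\otimes E}$, with factors indexed by the arcs on $[n]$. The group $GL_L$ acts diagonally and $\Sn$ permutes the factors. Fix a basis of $\CC^L$. Name $E$ of its vectors $f_e$ after the arcs, and name one more $f_*$. Let $\cM$ consist of the following $2L+1$ monomials:
\begin{itemize}
\item $m_0=\bigotimes_ef_e$;
\item those obtained from $m_0$ by replacing the factor $(1,2)$, or the factor $(2,1)$, by another basis vector;
\item $m_1$ and $m_2$, obtained from $m_0$ by replacing the factor $(1,3)$, respectively $(2,3)$, by $f_*$.
\end{itemize}

\begin{lemma}\label{lem:pack}
Fix $\eta\in(0,1)$ and let $k_0=\lceil(1-\eta)L^{E-1}/(2\,n!)\rceil$. For large $L$ there are $\gamma_1,\dots,\gamma_{k_0}\in GL_L$ such that the tensors $\sigma\gamma_im$, for $\sigma\in\Sn$, $i\le k_0$ and $m\in\cM$, are linearly independent.
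\end{lemma}

\begin{proof}
The monomials of $\cM$ have distinct multisets of factors, and at most two factors of a monomial are equal. A non-trivial permutation moves at least four arcs. Hence the $\sigma m$ are distinct, and their span $U$ is a free $\CC[\Sn]$-module of rank $2L+1$. Let $U'$ be the submodule generated by the $2(E-1)$ monomials with a repeated factor.

Apply Lemma \ref{lem:stat}. Since the $\Sigma_i$ are $\Sn$-stable, we may take $Z$ to be $\Sn$-stable. For large $L$,
\begin{equation}\label{eq:room}
k(2L+1)<L(L-1)\cdots(L-E+1)/n!\,.
\end{equation}

We claim that $U\cap Z\subset U'$. This intersection is stable under diagonal matrices, so it is spanned by vectors $zm$ with $z\in\CC[\Sn]$ and $m\in\cM$. Suppose that $zm\in Z$, with $z\ne0$ and with $m$ free of repeated factors. By continuity, $Z$ is stable under all endomorphisms of $\CC^L$. These carry $m$ to every pure tensor, so $zV\subset Z$.

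The set $\{z:zV\subset Z\}$ is therefore a non-zero two-sided ideal. Let $p$ be the central idempotent that generates it, and let $D$ be its dimension. Then $pV=p\Sigma_1$, which has dimension at most $k(2L+1)D$. But the monomials without repeated factors span a free submodule of $V$ whose rank is the right-hand side of \eqref{eq:room}. This contradiction proves the claim.

Now take $v\in Z$ and write $v=\sum_{i\le k}v_i$ with $v_i\in\gamma_iU$. Since $v\in\Sigma_i$, we have $v_i\in\gamma_iU\cap\Sigma_i\subset\gamma_i(U\cap Z)\subset\gamma_iU'$. Hence $\dim Z\le k\dim U'=O(L^{E-1})$.

On the other hand, an irreducible $GL_L$-submodule of $V$ has dimension at least $\binom LE$, because every set of $E$ distinct letters fills at least one tableau of its shape. So $Z=0$ for large $L$.
\end{proof}

\subsection{Freezing a small fraction of the parameters}

Let $\mu$ be a perfect square, and put $\nu=\lceil L^{2/3}\rceil\mu$ and $h=\mu^{(E-1)/2}$. Suppose that the blocks are divided into groups $\cA,S_1,\dots,S_g$ of size at most $h$, where $1\le g\le L^{(E-1)/2}$. Call an ordered pair of blocks \emph{distant} if its members lie in two different groups among $S_1,\dots,S_g$.

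\begin{lemma}\label{lem:freeze1}
Let $L$, and then $\mu$, be large enough. One can choose the matrices of $2E\nu$ non-zero colours so that all weights, and all entries at non-distant pairs, are frozen. This holds for any non-zero weights and any matrices of the other colours.
\end{lemma}

\begin{proof}
Divide these colours into $2E$ palettes of size $\nu$. A palette \emph{displays} a function $a$ from the blocks to $[\nu]$ if its $c$-th matrix is diagonal, with entries $\ind_{a(x)=c}$.

\emph{Diagonal entries and weights.} There are at most $\nu^{E-2}$ blocks. Using a check sum, give them words in $[\nu]^{E-1}$ that differ pairwise in at least two places. Index the places by the arcs other than $(1,2)$, and display each place with its own palette.

Let $F$ be the pattern on $[n]$ that spells the word of $x$ and leaves $(1,2)$ blank. A non-constant assignment of blocks has at least three vanishing factors, and a constant assignment to $y\ne x$ has at least two. So $t_F\equiv\alpha_x^n\prod_eW^{F(e)}_{xx}$. Colouring $(1,2)$ with $w$ multiplies this by $W^w_{xx}$. By \eqref{eq:test} all diagonal entries are frozen, and then so is $\alpha_x$.

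\emph{Other non-distant pairs.} Split $[n]$ into sets $V_1$ and $V_2$ of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. There are $E_i<(E-1)/2$ arcs inside $V_i$, and $E_0\ge4$ crossing arcs. Give every arc a new palette. Those inside $V_i$ display the coordinates of a map $a_i$ from the blocks to $[\nu]^{E_i}$, spread as evenly as possible on each group.

For each non-distant pair $(x,y)$ with $x\neq y$, and each crossing arc $e$, choose a generic $u_e(x,y)\in\CC^\nu$. Place it in the palette of $e$, at position $(x,y)$ if $e$ leaves $V_1$ and at $(y,x)$ otherwise.

Fix the colours inside $V_1$ and $V_2$, from their palettes. They select a set $P$ of these pairs, namely those with given values of $a_1(x)$ and $a_2(y)$. We have
\[
|P|\le(3g+1)\,\frac{4h^2}{\nu^{E_1+E_2}}\le16\,L^{-(E-1)/6}\,\nu^{E_0-1}\le\frac{\nu^{E_0-1}}{2E_0}.
\]
An assignment that is not constant on $V_1$ and on $V_2$ has two vanishing factors. Let the crossing arcs range over their palettes. By the first step, a null vector satisfies
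\begin{equation}\label{eq:segre}
\sum_{(x,y)\in P}\alpha_x^{|V_1|}\alpha_y^{|V_2|}\Big(\bigotimes_eu_e(x,y)\Big)^{\displaystyle\cdot}=0 .
\end{equation}

The summands lie in tangent spaces to the cone of pure tensors. These spaces have dimension at most $E_0\nu$, and they are generic translates of one another under $GL_\nu^{E_0}$. This group acts irreducibly, and $(|P|+E_0\nu)E_0\nu<\nu^{E_0}$. So $Z=0$ in Lemma \ref{lem:stat}, and the tangent spaces are independent, as is also known from \citet{abo}. Each summand of \eqref{eq:segre} therefore vanishes, and each $\dot u_e(x,y)$ is proportional to $u_e(x,y)$.

Finally, give an arbitrary colour $w\ge0$ to one crossing arc $e_0$ that leaves $V_1$. The tensors $\bigotimes_{e\ne e_0}u_e(x,y)$, $(x,y)\in P$, are independent because the tangent spaces are. We obtain $\dot W^w_{xy}+c_{xy}W^w_{xy}=0$, with $c_{xy}$ independent of $w$. Taking $w=0$ gives $c_{xy}=0$.
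\end{proof}

\subsection{Proof of Proposition \ref{prop:fixed}}

Take $\eta$ small, then $L$ large, then $M$ large. Let $g$ be the largest integer with $\binom g2\le k_0$. Let $\mu=\kappa^2$ be the largest square with $(1+\eta)L\mu\le M-1$. Then $2E\nu\le\eta L\mu$, $g\le L^{(E-1)/2}$ and
\[
(gh)^2\ge(1-2\eta)^EM^{E-1}/n!\,.
\]
So it suffices to prove full rank for $Q\le gh$. For $Q\le h$, apply Lemma \ref{lem:freeze1} with all blocks in one group.

Set aside the colours needed by Lemma \ref{lem:freeze1}. Choose $L\mu$ other non-zero colours, called \emph{main} colours. Their entries at $(x,y)$ form a vector $\bw_{xy}\in\CC^L\otimes\CC^\mu$. We identify $[\mu]$ with $[\kappa]^2$, so that a symbol has two halves, and we write $\be_\rho$ for the basis of $\CC^\mu$.

\paragraph{The base point.} Each of $S_1,\dots,S_g$ consists of $h$ \emph{ordinary} blocks. They are indexed by the words made of $2(n-2)$ symbols and $(n-2)(n-3)+1$ half-symbols. Let $\phi(q)\in[\kappa]$ be the last half-symbol of $q$. Order each pair $\{S,T\}$ of these groups, and give it its own $\gamma$ from Lemma \ref{lem:pack}.

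A pair $(q,l)\in S\times T$ defines a symbol $\rho_e$ for each arc $e$ other than $(1,2)$ and $(2,1)$. The arcs at vertex $1$ take the symbols of $q$, and the arcs at vertex $2$ take those of $l$. Each arc inside $\{3,\dots,n\}$ takes its first half from $q$ and its second half from $l$. Together with $\rho=(\phi(q),\phi(l))$, this defines a bijection from $S\times T$ to $[\mu]^{E-1}$. Put
\[
\bw_{ql}=\gamma f_{12}\otimes\be_\rho,\qquad \bw_{lq}=\gamma f_{21}\otimes\be_\rho .
\]

For each \emph{role} $i\in\{3,\dots,n\}$ and each list of symbols $(\rho_{ij})_{j\ge3,\,j\ne i}$, the pair $\{S,T\}$ receives one anchor, joined as follows.
\begin{itemize}
\item It sends $\gamma f_{ij}\otimes\be_{\rho_{ij}}$ to every anchor of $\{S,T\}$ with role $j\ne i$.
\item It is joined to $q\in S$ only if the first halves of its list agree with $q$. It then receives $\gamma f_{1i}\otimes\be_{\rho_{1i}}$ from $q$, and sends $\gamma f_{i1}\otimes\be_{\rho_{i1}}$ to $q$.
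\item It is joined to $l\in T$ in the same way, with second halves and vertex $2$.
\end{itemize}
In these rules we replace $f_{13}$ by $f_{13}+\delta\phi(q)f_*$ and $f_{23}$ by $f_{23}+\delta\phi(l)f_*$, where $\delta$ will be chosen below.

The set $\cA$ of anchors has $O(\mu^{n-3})\le h$ elements. Give weight $1$ to the anchors and weight $\tau\neq0$ to the ordinary blocks. By Lemma \ref{lem:freeze1}, null vectors are supported on the entries at distant pairs.

The corresponding columns of the Jacobian equal $\tau^2J+O(\tau^3)$. The matrix $J$ counts the assignments that send the ends of the differentiated arc to ordinary blocks and all other vertices to anchors. It suffices to show that $J$ is injective for some $\delta$. Deleting ordinary blocks only deletes columns of $J$, so this will cover every $Q$ between $h$ and $gh$.

\paragraph{Patterns with main colours only.} Suppose that two vertices go to $q\in S$ and $l\in T$. No arc is blank, so the other vertices must go to anchors of $\{S,T\}$, with distinct roles and with the lists prescribed by $(q,l)$. These rows of $J$ therefore form the map
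\[
\Psi_\delta(\dot\bw)=\sum_{\sigma\in\Sn}\sigma\sum_{\{S,T\}}\ \sum_{(q,l)\in S\times T}(\dot\bw_{ql}\otimes\bw_{lq}+\bw_{ql}\otimes\dot\bw_{lq})\otimes v_{ql}(\delta).
\]
Here $v_{ql}(\delta)$ is the tensor product of the vectors on the other $E-2$ arcs, and the values lie in $V\otimes(\CC^\mu)^{\otimes E}$. The kernel contains the space $\cR$ of rescalings $\dot\bw_{xy}=c_{xy}\bw_{xy}$ with $c_{yx}=-c_{xy}$. We claim that it equals $\cR$ for generic $\delta$.

If not, there is a polynomial kernel vector $\xi_0+\delta\xi_1+\cdots$ with $\xi_0\notin\cR$. It satisfies $\Psi_0\xi_0=0$ and $\Psi_0\xi_1+\Psi_0'\xi_0=0$, where $\Psi'$ is the derivative in $\delta$. By Lemma \ref{lem:pack}, we may read off the coefficient of each $\gamma m$ separately.

In the first equation, the monomials other than $m_0,m_1,m_2$ show that the components of $\xi_0$ at $(q,l)$ and $(l,q)$ have the form $\gamma f_{12}\otimes x$ and $\gamma f_{21}\otimes y$. Fix $\{S,T\}$ and the symbols $\rho_e$, and index these vectors $x$ and $y$ by the remaining symbol $\rho=(\rho^1,\rho^2)$. Read the coefficient of $\gamma m_0$ in the first equation. Read those of $\gamma m_1$ and $\gamma m_2$ in the second, to which $\Psi_0\xi_1$ does not contribute. This gives
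\[
\sum_\rho(x_\rho\otimes\be_\rho+\be_\rho\otimes y_\rho)\otimes(1,\rho^1,\rho^2)=0 .
\]
The vectors $(1,\rho^1,\rho^2)$ are pairwise non-proportional. So the entry $(\rho',\rho)$ gives $x_\rho(\rho')=y_{\rho'}(\rho)=0$ for $\rho'\ne\rho$, and the diagonal gives $x_\rho(\rho)=-y_\rho(\rho)$. Thus $\xi_0\in\cR$, a contradiction. We fix a generic $\delta$.

\paragraph{Patterns with one other colour.} Take a vector in the kernel of $J$. Its main part is a rescaling $(c_{xy})$. Let $w$ be $0$ or any other colour that is not main. Consider the patterns with colour $w$ on $(1,2)$ and main colours elsewhere.

If the two ordinary vertices are not $1$ and $2$, both arcs between them have main colours, and their product has zero derivative. The remaining terms give
\[
\sum_{(x,y)\text{ distant}}\beta_{xy}\,\Gamma_{xy}=0,\qquad \beta_{xy}=\dot W^w_{xy}+c_{yx}W^w_{xy}.
\]
Here $\Gamma_{xy}$ is the tensor on the other $E-1$ arcs, with vertices $1,2$ at $x,y$ and the other vertices summed over anchors.

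Now $\Psi_\delta(\xi)$ is a multiple of the symmetrization of $\sum\xi_{xy}\otimes\Gamma_{xy}$. So $(\beta_{xy}u)_{xy}\in\ker\Psi_\delta=\cR$ for every $u\in\CC^L\otimes\CC^\mu$. Choosing $u$ proportional to no $\bw_{xy}$ gives $\beta=0$. For $w=0$ this says that $c=0$. For the other $w$ it then says that $\dot W^w=0$. Hence $J$ is injective. \qed

\section{Local identifiability with many nodes}\label{app:large}

\begin{proposition}\label{prop:large}
Fix $\varepsilon\in(0,1)$. For all large $n$ and all $M\ge2$, full rank holds for every $Q$ that satisfies \eqref{eq:cond}.
\end{proposition}

There may now be only one non-zero colour, so spare vertices must replace the palettes. All estimates in this appendix are for $n\to\infty$, uniformly in $M$.

\subsection{Freezing the anchors}

\begin{lemma}\label{lem:freeze2}
Let $n$ be large. Consider a parameter on $\cA\cup\cB$, where $|\cA|\le M^{n^2/150}$ and $|\cB|\le M^{n^2/2}$, with non-zero weights on $\cA$ and weight $\tau\ne0$ on $\cB$. One can add blocks so that every coordinate is frozen, except possibly the $W^w_{ql}$ with $q\ne l$ in $\cB$.

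The number of added blocks depends only on $(n,M)$ and is at most $M^n$. The new entries are polynomial in $\tau$. All added blocks have weight $\tau$, except one block $\omega$, which has weight $1$ and receives no non-zero entry.
\end{lemma}

\begin{proof}
\emph{Coding blocks.} Let $Y$ be a set of at most $M^{(m-1)^2}$ blocks. Give each $y\in Y$ a pattern on $[m]$, with rows $\rho^y_1,\dots,\rho^y_m$. By a check sum modulo $M$, we can make any two of these patterns differ in at least two rows. For each $i\in[m]$, add a class $\cC_i$ with one block $(i,\rho)$ for each possible $i$-th row $\rho$. For $j\ne i$, let $\pi_{(i,\rho),(j,\rho')}$ be the point mass at $\rho(j)$. Put $W^1_{y,(i,\rho)}=\ind_{\rho=\rho_i^y}$.

Do this first for $Y=\cB$, with $m=\lceil n/\sqrt2\rceil+1$. Do it again with $m=\lceil n/10\rceil+1$, for the union of $\cA$ and the first coding blocks.

\emph{Restricting vertices to classes.} Count $\cA$ and $\cB$ as two more classes. Give the classes distinct non-zero words in $\{0,1\}^p$, where $p=\lceil\log_2(n+1)\rceil$. Add blocks $c_1,\dots,c_p,\omega$, which form the class with word $0$. Let $W^1_{c_jx}$ be the $j$-th digit of the class of $x$. Choose $W^1_{\omega y}$, for $y\ne\omega$, so that the in-degree $d^-(y)=\sum_x\alpha_xW^1_{xy}$ equals $j$ at $c_j$ and $0$ elsewhere. Note that $d^-(\omega)=0$.

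For $0\le j\le p$, let $P_j$ be the polynomial of degree at most $2p+1$ with $P_j(i)=\ind_{i=j}$ and $P_j'(i)=0$ for $0\le i\le p$. Then $P_j(d^-(y))\equiv\ind_{y=c_j}$ for $j\ge1$. So a vertex can be pinned to $c_j$, up to second order, by attaching at most $2p+1$ leaves and taking a linear combination.

Pin two new vertices to each $c_j$. To restrict another vertex to a class, join the pinned vertices to it by arcs that carry $W^1$ or $1-W^1$, according to the word of that class. A block of the wrong class then produces two vanishing factors. Thus $O(\log^2n)$ extra vertices restrict any number of vertices to prescribed classes.

\emph{Labels.} A rooted density is a density in which one vertex, the root, is neither weighted nor summed. A \emph{label} of $x$ is a linear combination $f_x$ of rooted densities such that $f_x(x)\ne0$ at the base point and $f_x(y)\equiv0$ for $y\ne x$.

For $y\in Y$, restrict the root to the class of $y$ and vertices $1,\dots,m$ to $\cC_1,\dots,\cC_m$. Put $W^1$ on the arc from the root to each $i$, and $\pi^{(\rho_i^y(j))}$ on $(i,j)$. With the root at $y$, exactly one assignment to $\cC_1\times\dots\times\cC_m$ contributes. With the root at $y'\ne y$ in the same class, each $i$ with $\rho^{y'}_i\ne\rho^y_i$ produces a vanishing factor, on the arc from the root to $i$ or on an arc leaving $i$. There are two such $i$, so this is a label.

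For a block $(i,\rho)$ of the second coding, restrict the root to $\cC_i$ and two vertices to each $\cC_j$, $j\ne i$. Put $\pi^{(\rho(j))}$ on the arcs from the root to these two vertices. For $c_j$, use $P_j(d^-)$. For $\omega$, use $P_0(d^-)$ with the root restricted to the class with word $0$. So every block has a label, with at most $0.71n$ vertices for blocks of $\cB$ and at most $0.21n$ for the others.

\emph{Freezing.} Suppose that $x$ and $y$ are not both in $\cB$. Join the roots of $f_x$ and $f_y$ by an arc of colour $w$, or by a blank arc, and sum over the roots. By \eqref{eq:test}, $W^w_{xy}$ is frozen.

For $x\notin\cB$, both $\alpha_xf_x(x)$ and $\alpha_xf_x(x)^2$ agree to second order with elements of $\cT_n$. So $\alpha_x$ is frozen. For $q\in\cB$, the quantity $f_q(q)$ agrees to second order with a polynomial in coordinates that are already frozen. Hence $\alpha_qf_q(q)$ freezes $\alpha_q$. Finally, duplicate the root of $f_q$ and join the two copies by an arc. By \eqref{eq:test}, this freezes $W^w_{qq}$.
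\end{proof}

\subsection{Tiling the unlabelled networks}

A \emph{frame} is a pattern $H$ on $[n]$ in which $(1,2)$ and $(2,1)$ are blank. Write $H[a,b]$ for the pattern obtained by giving them the colours $a$ and $b$.

Let $k=200$ and $r=\lceil M^{n^2/k-n^{3/2}}\rceil$. Divide $\{3,\dots,n\}$ into parts $I_1,\dots,I_k$ whose sizes differ by at most one. The $\ell$-th \emph{slice} of a frame is its restriction to the arcs from $I_\ell$ to $\{3,\dots,n\}$. A \emph{box} is a set of $r^k$ frames with three properties:
\begin{itemize}
\item they agree on all arcs at vertices $1$ and $2$;
\item each vertex sends the same number of non-blank arcs in all of them;
\item their slices range independently over sets $R_1,\dots,R_k$ of size $r$.
\end{itemize}

\begin{lemma}\label{lem:boxes}
For a suitable choice of the parts, there is a disjoint union $\cH$ of boxes such that:
\begin{enumerate}
\item[(a)] the patterns $H[a,b]$, for $H\in\cH$ and $(a,b)\ne(0,0)$, are pairwise non-isomorphic and have no non-trivial automorphism;
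\item[(b)] in every $H\in\cH$, each $I_\ell$ is strongly connected by non-blank arcs, and any two vertices of $[n]$ have at least three common in-neighbours in each $I_\ell$;
\item[(c)] $|\cH|\ge(1-o(1))\,M^E/\{(M^2-1)\,n!\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We adapt the canonical labelling of \citet{babai}. The \emph{score} $s_i$ is the number of arcs of odd colour that leave $i$. Let $h=\lceil3\log_2n\rceil$. The \emph{leaders} are the $h$ vertices of highest score, in order of score. The \emph{signature} of another vertex is the list of colours it receives from the leaders. Signatures are ordered lexicographically.

Call a pattern \emph{typical} if:
\begin{enumerate}
\item[(1)] its $h+1$ highest scores differ pairwise by at least $3$;
\item[(2)] its signatures are distinct;
\item[(3)] for all $u\ne v$, at least $n/10$ vertices $x$ have $(x,u)$, $(x,v)$ and $(u,x)$ all non-blank.
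\end{enumerate}

\emph{A uniform pattern is typical with probability $1-o(1)$.} The scores are independent binomial variables with a common success probability in $[1/3,1/2]$. Let $\beta$ be their mass function, and let $t$ be the largest integer with $\P(s_1\ge t)\ge n^{-0.9}$. Then $t$ is above the mode, and Hoeffding's inequality puts it within $\sqrt{n\log n}$ of the mean. For $t\le j\le t+n^{0.4}$ we have $\beta(j+1)/\beta(j)=1-O(\sqrt{\log n/n})$. Hence $\beta(t)=O(n^{-0.4})\,\P(s_1>t)=O(n^{-1.3})$.

The expected number of pairs of scores that are at least $t$ and differ by at most $2$ is thus $O(n^2n^{-0.9}n^{-1.3})=o(1)$. More than $h$ scores reach $t$ with probability $1-o(1)$. This gives (1).

For (2), fix $u$ and $v$, and rank the other vertices while ignoring the arcs into $u$ and $v$. This ranking is independent of those arcs. If (1) holds and $u,v$ are not leaders, it finds the leaders. So the probability that (1) holds and (2) fails is at most $n^2M^{-h}=o(1)$. Property (3) follows from Hoeffding's inequality, since each $x$ qualifies with probability at least $1/8$.

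\emph{Canonical frames.} Call a frame \emph{canonical} if the following hold:
\begin{itemize}
\item $s_n>\dots>s_{n-h+1}>1+s_i$ for all $i\le n-h$;
\item the signatures are distinct, the smallest is at vertex $1$, and they increase along $3,\dots,n-h$;
\item no vertex of $\{3,\dots,n-h\}$ with a smaller signature than vertex $2$ is joined to vertex $1$ by a non-blank arc, in either direction.
\end{itemize}
If $H$ is canonical and $(a,b)\ne(0,0)$, the numbering of $H[a,b]$ can be recovered from its isomorphism type. The scores give the leaders, and the smallest signature gives vertex $1$. Vertex $2$ is the non-leader of smallest signature joined to vertex $1$. The signatures order the rest. So canonical frames satisfy (a).

The same recipe shows that every typical pattern is isomorphic to some $H[a,b]$, with $H$ canonical and $(a,b)\neq(0,0)$. The number of frames obtained in this way is at least the bound in (c). Choose the parts at random. By (3) and the hypergeometric tail bound, each such frame satisfies (b) with probability $1-o(1)$. So for some choice of parts, the set $\cH_1$ of canonical frames that satisfy (b) obeys the bound in (c).

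\emph{Boxes.} Split $\cH_1$ into cells according to the arcs at vertices $1$ and $2$, the arcs that leave the leaders, and the number of non-blank arcs that leave each vertex. There are $M^{O(n\log n)}$ cells. Within a cell, each remaining condition concerns a single slice. So a cell is a product of $k$ sets of slices, each of size at most $M^{n^2/k+n}$.

Cut each of these sets into pieces of size $r$, and discard the remainders. At most
\[
M^{O(n\log n)}\,k\,r\,M^{(k-1)(n^2/k+n)}=M^{n^2-n^{3/2}+O(n\log n)}
\]
frames are lost, which is negligible in (c).
\end{proof}

\subsection{Anchors that realize a box}

Take a box, disjoint sets $S,T\subset\cB$, and injections $S\to R_1\times\dots\times R_{k/2}$ and $T\to R_{k/2+1}\times\dots\times R_k$. Each $(q,l)\in S\times T$ then has its own frame $H_{ql}$ in the box.

\begin{lemma}\label{lem:gadget}
For every $\gamma\ne0$ there is a set of at most $2^nn^7r$ anchors, with non-zero weights and joined only to each other and to $S\cup T$, that has the following property. Let $G$ be a frame that is connected on $\{3,\dots,n\}$. Consider its density with vertices $1,2$ rooted at $q,l\in\cB$ and the other vertices summed over these anchors. If $(q,l)\in S\times T$, it equals $\gamma$ times the number of permutations of $\{3,\dots,n\}$ that carry $G$ to $H_{ql}$. If $\{q,l\}$ misses $S$ or $T$, it is zero.
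\end{lemma}

We call this set of anchors a \emph{gadget} with coefficient $\gamma$.

\begin{proof}
The frames of the box have fixed numbers $e_0,e_1,e_2$ of non-blank arcs inside $\{3,\dots,n\}$, at vertex $1$ and at vertex $2$. By Lemma \ref{lem:boxes}(b), these numbers are positive.

The gadget is a disjoint union of copies. There is one copy for each choice of signs $\sigma_3,\dots,\sigma_n$ and of $n^2$-th roots of unity $\zeta_0,\zeta_1,\zeta_2$. A copy has an anchor $(i,\rho)$ for each $\ell$, each role $i\in I_\ell$ and each slice $\rho\in R_\ell$. This anchor has weight $\sigma_i\beta$, where
\[
\beta^{n-2}=\gamma\,\zeta_0^{-e_0}\zeta_1^{-e_1}\zeta_2^{-e_2}\,\sigma_3\cdots\sigma_n\big/(2^{n-2}n^6).
\]
The non-zero entries are as follows, with the convention that a blank colour gives no entry.
\begin{itemize}
\item From $(i,\rho)$ to $(j,\rho')$, $j\ne i$, the colour $\rho(i,j)$ has entry $\zeta_0$. This entry is omitted if $i$ and $j$ lie in the same part and $\rho\ne\rho'$.
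\item Between $q\in S$ and $(i,\rho)$, the colours that the box prescribes between $1$ and $i$ have entry $\zeta_1$. They are omitted if $i\in I_\ell$ with $\ell\le k/2$ and $\rho$ is not the $\ell$-th slice of $q$.
\item Between $l\in T$ and $(i,\rho)$, the same rule applies with vertex $2$, $\zeta_2$ and $\ell>k/2$.
\end{itemize}

By connectedness, a non-zero term stays within one copy. Summing over the signs keeps only the assignments that use each role an odd number of times, hence exactly once. Summing over the roots of unity keeps only the terms of degrees $e_0,e_1,e_2$ in $\zeta_0,\zeta_1,\zeta_2$. This proves the last claim.

Let $(q,l)\in S\times T$. Take a surviving assignment, and renumber $G$ so that vertex $i$ goes to $(i,\rho^i)$. The number of non-blank arcs that leave $i$ is the same in all slices of its part. So degree $e_0$ is reached only if $G$ uses every non-blank arc leaving $i$ in $\rho^i$, for every $i$, and none of the corresponding entries is omitted.

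Thus $\rho^j=\rho^i$ whenever $j$ lies in the part of $i$ and $\rho^i(i,j)\neq0$. By strong connectedness, $\rho^i$ is constant on each part. In the same way, degrees $e_1$ and $e_2$ require all the prescribed arcs at vertices $1$ and $2$. Every part sends an arc to both vertices, so the slices are those of $q$ and $l$. Hence the renumbered $G$ is $H_{ql}$. Conversely, each such renumbering contributes $\gamma$.
\end{proof}

\subsection{Sharing two frames}

A frame offers $M^2-1$ patterns, and a pair of blocks has $2(M-1)$ entries. To waste nothing, $M+1$ pairs must share two frames. The next lemma shows that they can.

Fix distinct positive numbers $\lambda_0,\dots,\lambda_{M-1}$ with sum $1$. For $0\le i<M$, let $a_i=b_i\in\CC^M$ be the point mass at $i$. Let $a_M$ be uniform, and let $b_M=(\lambda_i)_i$.

\begin{lemma}\label{lem:cross}
For $0\le i\le M$, let $x_i,y_i\in\CC^M$ each have coordinates summing to zero, and put $D_i=x_i\otimes b_i+a_i\otimes y_i$. If
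\[
\sum_{i<M}D_i=0\qquad\text{and}\qquad D_M+\sum_{i<M}\lambda_iD_i=0,
\]
then all the $x_i$ and $y_i$ vanish.
\end{lemma}

\begin{proof}
Write $x=x_M$ and $y=y_M$. The entries $(i,i)$ give $x_i(i)+y_i(i)=0$ and $y(i)=-M\lambda_ix(i)$. For $j\ne i$, the entries $(j,i)$ then give
\[
y_j(i)=-x_i(j),\qquad(\lambda_i-\lambda_j)\,x_i(j)=\lambda_i\{x(i)-x(j)\}.
\]
Hence $x_i(j)-x_j(i)=x(i)-x(j)$. Using the zero sums,
\[
0=-x_i(i)-y_i(i)=\sum_{j\ne i}\{x_i(j)-x_j(i)\}=Mx(i).
\]
So $x=0$, and the other vectors vanish in turn.
\end{proof}

\subsection{Proof of Proposition \ref{prop:large}}

\paragraph{The base point.} Lemma \ref{lem:boxes} provides $\Lambda=|\cH|/r^k=M^{kn^{3/2}+O(n\log n)}$ boxes. Let $g$ be the largest integer such that
\[
2\Big\lceil\binom g2\Big/(M+1)\Big\rceil+g\,n^2\log_2M\le\Lambda .
\]
Then $g^2\sim(M+1)\Lambda$. Let $\cB$ consist of $g$ groups, each identified with $[r]^{k/2}$, and identify each $R_\ell$ of each box with $[r]$. We have $|\cB|\le M^{n^2/2}$ and
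\begin{equation}\label{eq:size}
(M-1)|\cB|^2\sim(M^2-1)|\cH|\ge(1-o(1))\,M^E/n!\,.
\end{equation}

Arrange the unordered pairs of groups in batches $(S_0,T_0),\dots,(S_M,T_M)$. The last batch may be incomplete. For $(q,l)\in S_i\times T_i$, put $\pi_{ql}=a_i$ and $\pi_{lq}=b_i$. Give each batch two boxes of its own. With the first box, attach a gadget of coefficient $1$ to each $(S_i,T_i)$ with $i<M$. With the second, attach a gadget of coefficient $\lambda_i$ for each $i<M$, and one of coefficient $1$ for $i=M$.

Inside a group, all entries are zero. Number its blocks in binary, with at most $n^2\log_2M$ digits. Each digit splits the group into two sets $S$ and $T$. Give this split a box of its own and a gadget of coefficient $1$. By the choice of $g$, there are enough boxes.

The set $\cA$ of all anchors has at most $(M+1)\Lambda2^nn^7r\le M^{n^2/150}$ elements. Complete the base point by Lemma \ref{lem:freeze2}. Null vectors are then supported on the $W^w_{ql}$ with $q\ne l$ in $\cB$.

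\paragraph{The remaining columns.} Restrict these columns of the Jacobian to the rows $F=H[a,b]$, with $H\in\cH$ and $(a,b)\ne(0,0)$. They equal $\tau^2J+O(\tau^3)$, and it suffices to show that $J$ is injective.

In $J$, the $n-2$ vertices off the differentiated arc go to $\cA\cup\{\omega\}$. By Lemma \ref{lem:boxes}(b), each of them receives a non-blank arc, so none goes to $\omega$. They also induce a connected pattern, so they all go to one gadget. By Lemma \ref{lem:gadget}, a contribution requires an isomorphism from $F$ to some $H_{ql}[a',b']$ that takes the differentiated arc to $(1,2)$ or $(2,1)$. In particular $(a',b')\ne(0,0)$. By Lemma \ref{lem:boxes}(a), $H_{ql}=H$ and the isomorphism is the identity.

A vector in the kernel of $J$ therefore satisfies
\[
\sum\gamma\,\big(\dot W^a_{ql}W^b_{lq}+W^a_{ql}\dot W^b_{lq}\big)=0 .
\]
The sum runs over the gadgets that use the box of $H$. In each term, $\gamma$ is the coefficient of the gadget and $(q,l)$ is its pair with $H_{ql}=H$, if there is one. The equation also holds trivially for $a=b=0$. The vector $(W^a)_{a\ge0}$ is an invertible linear function of $\pi$, so
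\[
\sum\gamma\,(\dot\pi_{ql}\otimes\pi_{lq}+\pi_{ql}\otimes\dot\pi_{lq})=0 .
\]

For two blocks of one group, choose a digit that separates them. The sum then has one term, and its two marginals give $\dot\pi_{ql}=\dot\pi_{lq}=0$. For a batch, take the frames with the same index in $[r]^k$ in its two boxes. They give the two equations of Lemma \ref{lem:cross}, with missing pairs set to zero. Hence $J$ is injective.

\paragraph{All values of $Q$.} We may delete blocks of $\cB$ before applying Lemma \ref{lem:freeze2}, since this only deletes columns of $J$. So there is an absolute constant $n_1$ such that, for $n\ge n_1$, full rank holds whenever $M^{n^2/100}\le Q\le|\cB|$. By \eqref{eq:size}, we may take $n_1$ so large that these ranges overlap for consecutive values of $n$. Full rank is preserved as $n$ increases. For large $n$, this covers every $Q\ge M^{n_1^2/100}$ that satisfies \eqref{eq:cond}.

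It remains to treat $Q<M^{n_1^2/100}$. If $M$ exceeds an absolute constant, Proposition \ref{prop:fixed} gives full rank on $n_1$ nodes. Otherwise $Q$ is bounded, and Lemma \ref{lem:stars} gives full rank for large $n$. \qed

\end{document}
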